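# The Price of Polynomial Time in $\varepsilon$-Best-Answer Identification for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit with a very large answer set is usually considered tractable when its *greedy answer*, the maximizer of a given linear function, can be computed in polynomial time. We determine how far this property falls short of allowing sample-optimal learning. On every answer set in dimension $d$, a static design followed by the greedy answer is minimax optimal for $\varepsilon$-best-answer identification up to a factor $O(\sqrt d)$. We prove that, if one-way functions exist, polynomial-time algorithms cannot improve this exponent. For every $\eta>0$, we construct convex bodies with polynomial-time greedy answers on which $O(d^{1+\eta})$ samples suffice at constant accuracy and confidence, while every polynomial-time algorithm needs $\Omega(d^{3/2})$. The bodies are fixed and known, and the lower bound allows unlimited preprocessing. We also determine the region of possible statistical and computational exponents, and obtain a polynomial gap for regret.

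## 1. Introduction

In a stochastic linear bandit, an agent observes noisy linear measurements of an unknown vector $\mu\in\mathbb R^d$. In pure exploration, it uses them to select an answer $z$ with large mean $\langle\mu,z\rangle$ (Soare et al., 2014; Fiez et al., 2019). In $\varepsilon$-best-answer identification ($\varepsilon$-BAI), any answer within $\varepsilon$ of the best is accepted, and the error probability must be at most $\delta$.

When $\delta\to0$, the optimal sample complexity is $T_\varepsilon(\mu)\ln(1/\delta)$ for a characteristic time $T_\varepsilon(\mu)$ (Degenne & Koolen, 2019). Jourdan & Degenne (2022) showed that reaching it can require a better choice than the greedy answer. They pointed out two limitations. For combinatorial or continuous answer sets, they regard only the greedy recommendation as computationally feasible. For moderate $\delta$, a careful choice might cost too many samples, and they expect large terms independent of $\delta$ to appear.

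We study these two issues together, in the minimax sense. *At moderate confidence, how much can be gained over the greedy answer, and how much of that gain is available in polynomial time?*

**Contributions.**

**(1)** A static design with the greedy answer loses at most a factor $O(\sqrt d)$ against any strategy (Theorem 2.1).

**(2)** Our main result shows that this loss can be unavoidable in polynomial time, even though greedy answers are easy to compute (Theorem 2.2). The only assumption is the existence of one-way functions.

**(3)** We determine, up to boundary points, which pairs of statistical and computational exponents occur (Corollary 2.3). We also obtain a gap for regret minimization (Corollary 2.4).

### 1.1 Problem Statement

**Transductive Linear Bandits.** The arms $\mathcal K$ and the answers $\mathcal Z$ are known compact subsets of $\mathbb R^d$. The arms span $\mathbb R^d$ and $|\mathcal Z|\ge2$. The case $\mathcal K=\mathcal Z$ is the usual linear bandit. Pulling $a_t\in\mathcal K$ returns $\langle\mu,a_t\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter belongs to
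$$\mathcal M=\{\mu\in\mathbb R^d:\ \langle\mu,z-z'\rangle\le2\text{ for all }z,z'\in\mathcal Z\},$$
which contains every parameter whose means lie in $[-1,1]$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$.

**Minimax Sample Complexity.** An answer $z$ is $\varepsilon$-optimal if $\langle\mu,z\rangle\ge\max_{z'\in\mathcal Z}\langle\mu,z'\rangle-\varepsilon$. A strategy pulls arms adaptively, stops at a time $\tau$ and recommends $\hat z$. It is $(\varepsilon,\delta)$-PAC if, for every $\mu\in\mathcal M$, the probability of stopping with an answer that is not $\varepsilon$-optimal is at most $\delta$. Define
$$N^\star(\varepsilon,\delta)=\inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_{\mu\in\mathcal M}\mathbb E_\mu[\tau].$$

The greedy answers for $\theta$ are $z^\star(\theta)=\arg\max_{z\in\mathcal Z}\langle\theta,z\rangle$. A *static greedy strategy* pulls a fixed list of arms and recommends a greedy answer for the least-squares estimate. Let $N_g(\varepsilon,\delta)$ be the shortest length of a list for which this is $(\varepsilon,\delta)$-PAC.

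**Efficient Strategies.** Consider a sequence of problems with $d\to\infty$. It is *tractable* if a greedy answer for any $\theta\in\mathbb R^d$ can be computed with $\mathrm{poly}(d)$ arithmetic operations, comparisons and square roots.

A strategy is *efficient* if its first $t$ rounds are computed by a randomized Boolean circuit of size $\mathrm{poly}(d,t)$. The circuit reads observations and writes coordinates with polynomially many bits. It may depend arbitrarily on $(\mathcal K,\mathcal Z,\varepsilon,\delta)$, so preprocessing is free. We neglect rounding errors in upper bounds. On tractable problems, static greedy strategies are efficient.

**One-Way Functions.** Our lower bounds assume one-way functions secure against polynomial-size circuits. By Håstad et al. (1999), for every polynomial $p$ there is then a polynomial-time *pseudorandom generator* $G:\{0,1\}^k\to\{0,1\}^{p(k)}$. This means that circuits of size $\mathrm{poly}(k)$ distinguish $G(s)$, for uniform $s$, from a uniform string with advantage only $k^{-\omega(1)}$.

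## 2. Comparing Greedy and Optimal Strategies

### 2.1 Upper Bound

Theorem 2.1 limits what adaptive sampling and a better choice of answer can jointly achieve. It needs no computational assumption.

**Theorem 2.1.** *There is a universal constant $C$ such that, for all $\mathcal K,\mathcal Z$ and all $\varepsilon,\delta\le1/8$,*
$$N_g(\varepsilon,\delta)\le C\big(\sqrt d\,N^\star(\varepsilon,\delta)+d\big).$$
*If $\mathcal K=\mathcal Z$ and $(\varepsilon,\delta)$ is fixed, then $N^\star=\Omega(d)$ and $N_g=O(d\sqrt{N^\star})$.*

### 2.2 Lower Bound

**Theorem 2.2.** *Assume that one-way functions exist. There is a universal $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\eta>0$, there is a sequence of convex bodies $\mathcal K=\mathcal Z\subset\mathbb R^d$ with the following properties for $\delta\le 1/8$.*

*(a) The sequence is tractable.*

*(b) $N^\star(\varepsilon,\delta)=O\big(d^{1+\eta}+d\ln(1/\delta)\big)$.*

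*(c) Every efficient $(\varepsilon,\delta)$-PAC strategy has $\sup_{\mu\in\mathcal M}\mathbb E_\mu[\tau]=\Omega(d^{3/2})$.*

*(d) $N_g(\varepsilon,\delta)=O\big(d^{3/2}+d\ln(1/\delta)\big)$.*

*The hidden constants do not depend on $d$ or $\delta$.*

On these bodies, the static greedy strategy is optimal among efficient strategies up to a constant. It is nevertheless suboptimal by a factor $d^{1/2-\eta}$ at constant $\delta$, which is almost the largest loss allowed by Theorem 2.1.

When $\mathcal K=\mathcal Z$, a G-optimal design gives $T_\varepsilon(\mu)\le8d/\varepsilon^2$. The term $d^{3/2}$ is therefore invisible as $\delta\to0$. It is a moderate-confidence term of purely computational origin.

The parameters used in (c) have all means in $[-1,1]$ and best mean exactly $1$. Hence (c) also holds for the multiplicative $\varepsilon$-optimality of Jourdan & Degenne (2022).

**Possible Exponents.** Suppose that a tractable linear bandit needs order $d^\alpha$ samples in general and order $d^\beta$ in polynomial time. Theorem 2.1 forces $1\le\alpha\le\beta\le1+\alpha/2$. This triangle is the right region.

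**Corollary 2.3.** *Assume that one-way functions exist, and fix $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$. Let $1<\alpha\le\beta<2$ with $\beta\le1+\alpha/2$. There are tractable linear bandits with $N^\star=\Theta(d^\alpha)$ on which the best worst-case sample complexity of efficient strategies is $\Theta(d^\beta)$.*

**Regret.** The regret after $T$ rounds is $\mathbb E\sum_{t\le T}\max_z\langle\mu,z-a_t\rangle$.

**Corollary 2.4.** *Assume that one-way functions exist. There are tractable linear bandits and horizons $T=\mathrm{poly}(d)$, tending to infinity, for which the minimax regret over $\mathcal M$ is $O(T^{0.95})$, while every efficient sampling rule has worst-case regret $\Omega(T)$.*

**Technical Difficulties.** A first attempt is to hide $G(s)$ in $\mu$ and reward the matching answer. An unbounded agent finds it from few samples by trying all seeds, but computing greedy answers now requires inverting $G$.

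A second attempt also stores a secret sharing of $s$ in $\mu$, as Decatur et al. (1999) did for concept learning. The seed can then be read from a noiseless parameter. However, the value of the best answer now depends on whether the sharing is valid, which even an unbounded agent cannot determine from few samples.

We use a chain in which every cell is a sharing of the seed of the next. Without noise, the chain can be followed from its first cell. With noise, it looks random to efficient agents. An unbounded agent can check all cells but the first, which carries only a small part of the value.

## 3. From Pseudorandom Generators to Answer Sets

### 3.1 Construction

Fix an integer $r\ge2$, let $k\to\infty$ and set $n=k^r$. Let $L\ge2$ and $B$ be integers bounded by $\mathrm{poly}(k)$, with $L/B\to0$.

**Contents.** Identify $\{0,1\}^k$ with the field $\mathbb F$ of order $2^k$. A *content* is a pair $x=(u,v)\in\mathbb F^{n/k}\times\mathbb F^{n/k}$, which has $2n$ bits. Given a pseudorandom generator $G:\mathbb F\to\{0,1\}^{2n}$, define the *secret* and the *successor* of $x$ by
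$$S(x)=\sum_iu_iv_i\in\mathbb F,\qquad\Phi(x)=G(S(x)).$$

**Codewords.** There is a universal rational $\gamma\in(0,1/2)$ and there are codes $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^{m/2}$, with $m=\Theta(n)$, that can be encoded and decoded from a fraction $\gamma$ of errors in polynomial time (e.g. Spielman, 1996). Set
$$c(x)=\frac{(\mathrm{Enc}(u),\mathrm{Enc}(v))}{\sqrt m},\qquad\rho=1-\frac\gamma4,\qquad\varepsilon_0=\frac{1-\rho}4 .$$
Each $c(x)$ is a unit vector of $\mathbb R^m$.

**Answers.** Split the $d=BLm$ coordinates into $B$ *groups*, each made of $L$ *cells* of dimension $m$. Write $z^{(b)}$ for the restriction of $z$ to group $b$. Each group supports two kinds of arms, which vanish outside it.

- A *ball arm* is supported on one cell and has norm at most $\rho$.
- A *chain arm* is a vector $\frac1L(z_1,\dots,z_L)$ for which there are a set $J\subseteq[L]$ and contents $(x_j)_{j\in J}$ such that
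$$z_j=c(x_j)\ \ (j\in J),\qquad\|z_j\|\le\rho\ \ (j\notin J),\qquad x_{j'}=\Phi^{j'-j}(x_j)\ \ (j<j'\text{ in }J).$$

Let $\mathcal K=\mathcal Z$ be the convex hull of all these arms. For every $z\in\mathcal Z$, the norms of its $BL$ cells sum to at most $1$. In particular, $\|z\|\le1$.

**Lemma 3.1.** *Distinct codewords have inner product at most $\rho$, and the sets $\mathcal Z$ are tractable.*

### 3.2 Hard Instance

Lemma 3.2 shows that noisy linear measurements do not reveal the secret of a cell, whatever the computing power of the agent.

**Lemma 3.2.** *Let $X$ be a uniform content. Consider a randomized procedure that receives $s\in\mathbb F$, makes a bounded number of adaptive queries $a_t\in\mathbb R^m$, observes $\langle a_t,c(X)\rangle+\mathcal N(0,1)$, and accepts or rejects. Suppose that $\sum_t\|a_t\|^2\le N$ always holds. Its acceptance probabilities for $s=S(X)$ and for an independent uniform $s$ differ by at most $2^{k-n/2}e^{\sqrt{2N}}$.*

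**Planted Prior.** Choose a group $b^\star$ uniformly. Give its cells the contents $X,\Phi(X),\dots,\Phi^{L-1}(X)$, with $X$ uniform. Give all other cells independent uniform contents. Each cell of $\mu$ is the codeword of its content. All means lie in $[-1,1]$, and the full chain in group $b^\star$ has mean $1$.

**Lemma 3.3.** *Let $T=\lfloor Bn^2/400\rfloor$ and draw $\mu$ from the planted prior. For every efficient sampling rule, with probability at least $3/4-o(1)$, at most $Ln^2/(100\varepsilon_0^2)=o(T)$ of the first $T$ pulls are $\varepsilon_0$-optimal.*

## 4. Scan-Then-Greedy Algorithm

Call a chain arm *seeded* if all its contents belong to $G(\mathbb F)$. Let $h_b$ be the largest mean of a ball or chain arm of group $b$. Let $h_b^\circ$ be the largest mean of a ball or seeded chain arm of that group.

If $y_1,\dots,y_L$ are the cells of $\mu^{(b)}$, then $h_b^\circ$ depends only on the numbers $\|y_j\|$ and $\langle y_j,c(G(s))\rangle$. These are much cheaper to estimate than the cells themselves.

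> **Algorithm 1 (Scan-Then-Greedy).** Set $\xi=\varepsilon/8$.
> 1. For each cell $y$ of $\mu$, estimate $\|y\|$ and all $\langle y,c(G(s))\rangle$, $s\in\mathbb F$, within $\xi$.
> 2. Substitute these estimates into $h_b^\circ$, and select a group $\hat b$ with the largest result.
> 3. Estimate every cell of group $\hat b$ within $\xi$ in Euclidean norm.
> 4. Return a greedy answer within that group.

Only the enumeration of the $2^k$ seeds is inefficient.

**Lemma 4.1.** *Let $2/L\le\varepsilon\le1$ and $\delta\le1/8$. Algorithm 1 can be implemented as an $(\varepsilon,\delta)$-PAC strategy with*
$$O\!\left(\frac{d\,(k+\ln(d/\delta))}{\varepsilon^4}+\frac{Lm^2}{\varepsilon^2}\right)$$
*pulls. Moreover, $N_g(\varepsilon,\delta)=O\big(d(m+\ln(d/\delta))/\varepsilon^2\big)$.*

## 5. Related Work

**Static and Adaptive Designs.** The analysis of the greedy answer by Gaussian widths comes from Katz-Samuels et al. (2020) and Maiti et al. (2026). The latter is the closest work on bandits. It shows that adaptivity gives a polynomial gain on a union of orthogonal balls, by estimating norms before solving a single ball. Our groups and the outline of Algorithm 1 follow that idea. Their gain is achieved efficiently, whereas ours cannot be. The Gaussian-prior argument in Theorem 2.1 is in the spirit of Rusmevichientong & Tsitsiklis (2010).

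**Computational Lower Bounds.** Kuroki et al. (2021) raised the question of sample lower bounds for polynomial-time pure exploration with linear feedback. Hardness is known for general reward classes (Brukhim et al., 2025), robust bandits (Kosoy & Pathak, 2026) and reinforcement learning with linear value functions (Kane et al., 2022). We know of no earlier minimax gap for ordinary stochastic linear bandits on fixed sets with polynomial-time linear optimization.

**Cryptographic Tools.** Decatur et al. (1999) separated computational from statistical sample complexity in concept learning by hiding a pseudorandom seed in a code. There, the hidden structure is a promise on the target. Here, parts (a) and (b) of Theorem 2.2 must also hold for parameters with no such structure.

The inner-product secret is the extractor of Chor & Goldreich (1988), used for leakage-resilient storage by Davì et al. (2010). Alternating extraction with pseudorandom expansion is the idea behind the stream cipher of Dziembowski & Pietrzak (2008). To control the leakage from Gaussian measurements, we use the mixture argument of Kakade & Ng (2004).

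## 6. Conclusion

Assuming one-way functions, the worst-case price of polynomial time in tractable $\varepsilon$-BAI has exponent exactly $1/2$ in the dimension. On some answer sets, a careful strategy saves a polynomial factor over the greedy one, and efficient strategies save only a constant.

Our sets are built for this purpose, and it is open whether such a gap occurs on a classical polytope. We have not determined the largest possible gap for regret. Finally, the design in Theorem 2.1 is precomputed, and the price could be larger if it also had to be found in polynomial time.

## References

- Batson, Spielman, Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Brukhim, Pacchiano, Dudík, Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- Chor, Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
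- Davì, Dziembowski, Venturi. Leakage-resilient storage. *SCN*, 2010.
- Decatur, Goldreich, Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- Degenne, Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Dziembowski, Pietrzak. Leakage-resilient cryptography. *FOCS*, 2008.
- Fiez, Jain, Jamieson, Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- Håstad, Impagliazzo, Levin, Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- Jourdan, Degenne. Choosing answers in $\varepsilon$-best-answer identification for linear bandits. *ICML*, 2022.
- Kakade, Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.
- Kane, Liu, Lovett, Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
- Katz-Samuels, Jain, Karnin, Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
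- Kaufmann, Cappé, Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Kiefer, Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Kosoy, Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
- Kuroki, Honda, Sugiyama. Combinatorial pure exploration with full-bandit feedback and beyond. arXiv:2012.15584, 2021.
- Maiti, Xu, Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- Rusmevichientong, Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- Soare, Lazaric, Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

## A. Outline

- Appendix B proves Theorem 2.1.
- Appendix C proves the lemmas of Section 3.
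- Appendix D proves Lemma 4.1.
- Appendix E derives Theorem 2.2 and its corollaries.

The letter $C$ denotes universal constants that may change between lines.

## B. Proof of Theorem 2.1

A design is a finitely supported probability $w$ on $\mathcal K$ such that $V_w=\sum_aw_aaa^\top$ is invertible. Set
$$D^2=\inf_w\max_{z,z'\in\mathcal Z}\|z-z'\|^2_{V_w^{-1}}>0 .$$
By Kiefer & Wolfowitz (1960), some design satisfies $\max_a\|a\|^2_{V_w^{-1}}\le d$. Average it with a design whose value in the definition of $D^2$ is at most $2D^2$. The resulting design $w$, with matrix $V$, satisfies
$$\|a\|^2_{V^{-1}}\le2d\quad(a\in\mathcal K),\qquad\|z-z'\|_{V^{-1}}\le2D\quad(z,z'\in\mathcal Z).$$
Change coordinates so that $V=I$. Let $\omega=\mathbb E\max_z\langle g,z\rangle$ for $g\sim\mathcal N(0,I)$, and let $\mathrm{osc}(\theta)=\max_{z,z'}\langle\theta,z-z'\rangle$.

**Step 1. The greedy answer.** Batson et al. (2012) show that any finite sum $A$ of rank-one positive semi-definite $p\times p$ matrices has a nonnegative reweighting $A'$ with at most $4p$ nonzero terms and $A\preceq A'\preceq9A$. Apply this to the vectors $\sqrt{w_a}(a,1)\in\mathbb R^{d+1}$. We obtain weights $w'$ on at most $4(d+1)$ arms, with $\sum_aw'_a\le9$ and $\sum_aw'_aaa^\top\succeq I$.

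Pull each of these arms $\lceil tw'_a\rceil$ times. The least-squares error $e$ is a centered Gaussian with covariance at most $I/t$. The greedy answer loses at most $\mathrm{osc}(e)$. Convexity gives $\mathbb E\,\mathrm{osc}(e)\le2\omega/\sqrt t$. By Gaussian concentration, with probability at least $1-\delta$,
$$\mathrm{osc}(e)\le\frac{2\omega+2D\sqrt{2\ln(1/\delta)}}{\sqrt t}.$$
Therefore
$$N_g\le C\left(\frac{\omega^2+D^2\ln(1/\delta)}{\varepsilon^2}+d\right).\tag{1}$$

In Steps 2 and 3, fix an $(\varepsilon,\delta)$-PAC strategy with $N=\sup_{\mu\in\mathcal M}\mathbb E_\mu[\tau]<\infty$.

**Step 2. Lower bound through $D$.** For $\lambda>0$, let $W=\lambda I+\mathbb E_0\sum_{t\le\tau}a_ta_t^\top$. The matrix $W/(\lambda+\mathbb E_0\tau)$ lies in the convex hull of $\{aa^\top:a\in\mathcal K\}$, so it is the matrix of a design. Hence a pair $z,z'$ maximizing $R=\|z-z'\|_{W^{-1}}$ satisfies $R^2\ge D^2/(\lambda+N)$.

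Put $\theta=3\varepsilon W^{-1}(z-z')/R^2$. By Cauchy–Schwarz, $\mathrm{osc}(\theta)=3\varepsilon$. Thus $\pm\theta\in\mathcal M$, and no answer is $\varepsilon$-optimal for both. For one of these two parameters, the event of stopping with an answer that is wrong for it has probability at least $1/2$ under $\mu=0$. The same event has probability at most $\delta$ under that parameter. The chain rule and data processing for relative entropy (Kaufmann et al., 2016) give
$$\frac{9\varepsilon^2}{2R^2}=\frac12\|\theta\|_W^2\ge\mathrm{kl}(1/2,\delta)\ge\frac12\ln\frac1{4\delta}.$$
Letting $\lambda\to0$ and using $\delta\le1/8$, we obtain
$$N\ge\frac{D^2\ln(1/\delta)}{27\varepsilon^2}.\tag{2}$$

**Step 3. Lower bound through $\omega$.** Assume $\omega\ge20D$. Draw $\mu\sim\mathcal N(0,\sigma^2I)$ with $\sigma=4\varepsilon/\omega$. Fix $z_0\in\mathcal Z$ and let $f(\mu)=\max_z\langle\mu,z-z_0\rangle$.

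The mean of $f(\mu)$ is $4\varepsilon$. By the Gaussian Poincaré inequality, its variance is at most $4D^2\sigma^2\le0.16\,\varepsilon^2$. By Chebyshev's inequality, both $f(\mu)$ and $f(-\mu)$ lie in $[2\varepsilon,6\varepsilon]$ with probability at least $0.92$. On this event, $\mathrm{osc}(\mu)\le12\varepsilon\le 2$, so $\mu\in\mathcal M$.

Interrupt the strategy after $\lfloor4N\rfloor$ pulls, and recommend $z_0$ if it has not stopped. For each $\mu\in\mathcal M$, it succeeds with probability at least $1-1/4-1/8$. It follows that $\langle\mu,\hat z-z_0\rangle\ge\varepsilon$ with probability at least $1/2$.

Let $A=\sum_ta_ta_t^\top$ for the interrupted run. The posterior of $\mu$ is $\mathcal N(\nu,\Sigma)$ with $\Sigma=(\sigma^{-2}I+A)^{-1}$, and $\sigma^2I-\sigma^4A\preceq\Sigma\preceq\sigma^2I$. Hence
$$\mathbb E\|\nu\|^2=d\sigma^2-\mathbb E\operatorname{tr}\Sigma\le\sigma^4\,\mathbb E\operatorname{tr}A\le8dN\sigma^4 .$$
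Consequently,
$$\frac{\varepsilon^2}2\le\mathbb E\langle\mu,\hat z-z_0\rangle^2\le4D^2(\sigma^2+8dN\sigma^4).$$
Since $4D^2\sigma^2\le0.16\,\varepsilon^2$, this yields
$$N\ge\frac{\omega^4}{CD^2d\,\varepsilon^2}\qquad\text{when }\omega\ge20D.\tag{3}$$

**Step 4. Conclusion.** If $\omega<20D$, then (2) gives $\omega^2/\varepsilon^2\le CN^\star$. Otherwise, multiplying (2) and (3) gives $\omega^2/\varepsilon^2\le C\sqrt d\,N^\star$. Together with (1) and (2), this proves the first claim.

Now let $\mathcal K=\mathcal Z$. The Kiefer–Wolfowitz design gives $D^2\le4d$. For any design $w$ and independent $z,z'\sim w$,
$$\mathbb E\|z-z'\|^2_{V_w^{-1}}=2d-2\|\mathbb Ez\|^2_{V_w^{-1}}\ge2d-2,$$
so $D^2\ge2d-2$. Fix $(\varepsilon,\delta)$. Then (2) gives $N^\star=\Omega(d)$. Either $\omega^2<400D^2=O(d)$, or (3) gives $\omega^2=O(d\sqrt{N^\star})$. In both cases, (1) gives $N_g=O(d\sqrt{N^\star})$. ∎

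## C. Proofs Related to the Construction

### C.1 Proof of Lemma 3.1

For $y\in\mathbb R^m$, let $\mathrm{Dec}(y)$ be the content obtained by taking the signs of $y$ and decoding each half. If decoding fails, return an arbitrary content. We claim that
$$\langle y,c(x)\rangle>\rho\|y\|\quad\Longrightarrow\quad\mathrm{Dec}(y)=x.\tag{4}$$
Let $E$ be the set of coordinates where the signs of $y$ and $c(x)$ differ. They contribute at most $0$ to the inner product, so $\langle y,c(x)\rangle\le\|y\|\sqrt{1-|E|/m}$. Thus $|E|<(1-\rho^2)m\le\gamma m/2$, and both halves decode correctly.

Since $\mathrm{Dec}(c(x'))=x'$, (4) implies $\langle c(x'),c(x)\rangle\le\rho$ for $x\ne x'$.

To maximize $\langle\theta,\cdot\rangle$ over $\mathcal Z$, it suffices to maximize over the ball and chain arms of each group. Let $y_1,\dots,y_L$ be the cells of $\theta$ in one group. The best ball arm has value $\rho\max_j\|y_j\|$, which is at least the value of every chain arm with $J=\emptyset$.

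Take an optimal chain arm with $|J|$ minimal, and suppose that $J\neq\emptyset$. Let $i=\min J$. Then $\langle y_i,c(x_i)\rangle>\rho\|y_i\|$, since otherwise we could remove $i$ from $J$ without decreasing the value. By (4), $x_i=\mathrm{Dec}(y_i)$, and this determines all the other contents.

The optimal value in the group is therefore the larger of $\rho\max_j\|y_j\|$ and
$$\max_{i\in[L]}\frac1L\left[\sum_{j<i}\rho\|y_j\|+\sum_{j\ge i}\max\Big\{\rho\|y_j\|,\ \big\langle y_j,c(\Phi^{j-i}(\mathrm{Dec}(y_i)))\big\rangle\Big\}\right].$$
Each candidate is attained by an explicit arm, and all are computed in polynomial time. ∎

### C.2 Proof of Lemma 3.2

**Step 1. From secrets to characters.** Let $P(s,x)$ be the acceptance probability on input $s$ and content $x$. Expand $\mathbf 1\{S(X)=s\}$ in the additive characters $\chi:\mathbb F\to\{\pm1\}$. The difference of the two acceptance probabilities is
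$$\sum_s\mathbb E\big[(\mathbf 1\{S(X)=s\}-2^{-k})P(s,X)\big]=2^{-k}\sum_s\sum_{\chi\ne1}\chi(s)\,\mathbb E\big[\chi(S(X))P(s,X)\big].$$
It suffices to bound each expectation on the right by $2^{-n/2}e^{\sqrt{2N}}$ in absolute value. Fix $s$, $\chi\neq1$ and the internal randomness. Add zero queries so that the number of queries is fixed.

**Step 2. Separating the two halves.** Write $a_t=(a_t',a_t'')$ and $\theta=(\theta',\theta'')$ for the halves of vectors of $\mathbb R^m$. Generate observation $t$ as the sum of two independent variables
$$o_t'\sim\mathcal N(\langle a'_t,\theta'\rangle,1/2),\qquad o_t''\sim\mathcal N(\langle a''_t,\theta''\rangle,1/2).$$
The refined transcript $o=(o'_t,o''_t)_t$ determines all queries and the decision. Its density is
$$p_\theta(o)=\prod_t\frac1\pi\exp\big(-(o'_t-\langle a'_t,\theta'\rangle)^2-(o''_t-\langle a''_t,\theta''\rangle)^2\big).$$
For fixed $o$, we can thus write $p_{c(u,v)}(o)=f_o(u)g_o(v)$ with $f_o,g_o\ge0$.

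The $2^n\times2^n$ sign matrix $\chi(S(u,v))$ has orthogonal rows, so its operator norm is $2^{n/2}$. Hence
$$\big|\mathbb E[\chi(S(X))\,p_{c(X)}(o)]\big|\le2^{-n/2}\max_uf_o(u)\max_vg_o(v)=2^{-n/2}\max_xp_{c(x)}(o).\tag{5}$$

**Step 3. Bounding the leakage.** Let $\kappa=1/\sqrt{2N}$, and let $q$ be the mixture of the densities $p_\theta$ over $\theta\sim\mathcal N(0,\kappa I)$. It is a probability density. For a unit vector $\theta$, change the mixing measure to $\mathcal N(\theta,\kappa I)$ and apply Jensen's inequality:
$$\ln q(o)\ge\mathbb E_{\tilde\theta\sim\mathcal N(\theta,\kappa I)}\ln p_{\tilde\theta}(o)-\frac1{2\kappa}=\ln p_\theta(o)-\kappa\sum_t\|a_t\|^2-\frac1{2\kappa}\ge\ln p_\theta(o)-\sqrt{2N}.$$
So $\max_xp_{c(x)}(o)\le e^{\sqrt{2N}}q(o)$. Integrating (5) over the accepting transcripts concludes the proof. ∎

### C.3 Proof of Lemma 3.3

Set $N_0=n^2/100$, so that $T\le BN_0/4$. For large $k$, the bound of Lemma 3.2 with $N=N_0$ is at most $e^{-n/10}$.

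**Step 1. Good answers use the planted group.** With probability at least $1-BL^22^{-2n}$, no group other than $b^\star$ has two cells $j<j'$ whose contents satisfy $X_{j'}=\Phi^{j'-j}(X_j)$. Work on this event.

In such a group, a chain arm matches the true content in at most one cell. By Lemma 3.1, each other cell contributes at most $\rho/L$ to its mean. Every ball or chain arm outside $b^\star$ therefore has mean at most $\rho+(1-\rho)/L\le1-2\varepsilon_0$. Since $\|\mu^{(b^\star)}\|=\sqrt L$, every $z\in\mathcal Z$ satisfies
$$\langle\mu,z\rangle\le1-2\varepsilon_0+\sqrt L\,\|z^{(b^\star)}\| .$$
As the best mean is $1$,
$$z\text{ is }\varepsilon_0\text{-optimal}\quad\Longrightarrow\quad\|z^{(b^\star)}\|^2\ge\varepsilon_0^2/L.\tag{6}$$

**Step 2. From a sampling rule to a test.** We define a test that has noisy linear access to one unknown group of $L$ cells. It places that group at a uniform position $b$, and fills the other groups with independent uniform contents. It then simulates the sampling rule for $T$ rounds. To answer a pull $a_t$, it queries $a_t^{(b)}$ and adds the known contribution of the other groups.

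The test halts and accepts just before any query that would make $\sum_t\|a_t^{(b)}\|^2$ exceed $N_0$. If this never happens, it rejects.

For $j\in[L]$, let $H_j$ be the following law for the contents of the unknown group: $X_1,\dots,X_j$ are independent and uniform, and $X_{i+1}=\Phi(X_i)$ for $i\ge j$. Let $P_j$ be the acceptance probability under $H_j$.

Under $H_1$, the simulated parameter follows the planted prior with $b^\star=b$. Thus
$$P_1=\mathbb P\Big[\sum_{t\le T}\|a_t^{(b^\star)}\|^2>N_0\Big].$$
Under $H_L$, all groups are independent and identically distributed, so $b$ is independent of the uninterrupted run. Since $\|a_t\|\le1$, Markov's inequality gives $P_L\le T/(BN_0)\le1/4$.

**Step 3. From $H_j$ to $H_{j+1}$.** For $j<L$, define $H'_j$ like $H_j$, except that $X_{j+1}=G(s)$ for an independent uniform $s$. Let $P'_j$ be the acceptance probability under $H'_j$.

To compare $H_j$ with $H'_j$, apply Lemma 3.2 with $X=X_j$. Given $s$, the procedure draws $X_1,\dots,X_{j-1}$, sets $X_{j+1}=G(s)$, computes the later contents with $\Phi$, and runs the test. Only cell $j$ needs to be queried, and the squared norms of these queries sum to at most $N_0$. The input $s=S(X_j)$ produces $H_j$, and an independent input produces $H'_j$. Hence $|P_j-P'_j|\le e^{-n/10}$.

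To compare $H'_j$ with $H_{j+1}$, consider a circuit that receives a string of $2n$ bits and uses it as $X_{j+1}$. It draws the earlier contents, computes the later ones with $\Phi$, and runs the test. It has size $\mathrm{poly}(k)$, because the sampling rule is efficient and the rounded Gaussian observations can be simulated with total variation error $2^{-k}$. The input $G(s)$ produces $H'_j$, and a uniform input produces $H_{j+1}$. The security of $G$ gives $\max_j|P'_j-P_{j+1}|=k^{-\omega(1)}$.

**Step 4. Conclusion.** Since $L\le\mathrm{poly}(k)$, summing over $j$ gives $P_1\le1/4+o(1)$. So with probability at least $3/4-o(1)$, both (6) and $\sum_{t\le T}\|a_t^{(b^\star)}\|^2\le N_0$ hold. At most $LN_0/\varepsilon_0^2$ pulls are then $\varepsilon_0$-optimal. This is $o(T)$ because $L/B\to0$. ∎

## D. Proof of Lemma 4.1

Let $\mu\in\mathcal M$ and $\ell=\ln(d/\delta)$. Comparing opposite ball arms shows that every cell $y$ of $\mu$ satisfies $\|y\|\le1/\rho\le2$.

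**Step 1. From $h_b$ to $h_b^\circ$.** Take a chain arm with $J\ne\emptyset$ and let $i=\min J$. Replace $c(x_i)$ by $\rho\,c(x_i)$ and remove $i$ from $J$. All remaining contents lie in the range of $\Phi$, so the new arm is seeded. Its mean has decreased by at most $(1-\rho)\|y_i\|/L\le1/L$. Therefore
$$h_b-1/L\le h_b^\circ\le h_b.\tag{7}$$

**Step 2. Estimating inner products and cells.** Pulling each arm $\rho e_i$ of a cell $t$ times gives an estimate $\hat y\sim\mathcal N(y,I/(\rho^2t))$. Gaussian tail bounds and a union bound give the following two guarantees. Each holds simultaneously over all sampled cells with probability at least $1-\delta/3$.

- If $t=\lceil C(k+\ell)/\xi^2\rceil$, then $|\langle\hat y-y,c(G(s))\rangle|\le\xi$ for all $s\in\mathbb F$.
- If $t=\lceil C(m+\ell)/\xi^2\rceil$, then $\|\hat y-y\|\le\xi$.

Algorithm 1 uses the first choice on all cells, and the second, with fresh samples, on the cells of group $\hat b$.

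**Step 3. Estimating norms.** Draw $\zeta$ uniformly in $\{\pm1\}^m$, and pull the arm $\rho\zeta/\sqrt m$ of the cell $2m$ times. Multiply the averages of the first and last $m$ observations by $\sqrt m/\rho$, and call the results $U$ and $U'$. Given $\zeta$, they are independent with mean $\langle\zeta,y\rangle$ and variance $\rho^{-2}\le4$. Hence
$$\mathbb E[UU']=\|y\|^2,\qquad\mathbb E[(UU')^2]\le\mathbb E\big(\langle\zeta,y\rangle^2+4\big)^2\le3\|y\|^4+8\|y\|^2+16\le96 .$$
A median of means of $O(\ell/\xi^4)$ independent copies estimates $\|y\|^2$ within $\xi^2$, for all cells simultaneously with probability at least $1-\delta/3$. The square root of its positive part is then within $\xi$ of $\|y\|$.

**Step 4. Correctness and cost.** The value $h_b^\circ$ is a maximum of nonnegative combinations of the estimated quantities, with coefficients summing to at most $1$. Its estimate is therefore within $\xi$. By (7), $h_{\hat b}\ge\max_bh_b-1/L-2\xi$.

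The cell norms of any answer sum to at most $1$, so the final greedy choice loses at most $2\xi$. The total loss is at most $1/L+4\xi\le\varepsilon$. The number of pulls is
$$O\!\left(\frac{d(k+\ell)}{\xi^2}+\frac{d\ell}{\xi^4}+\frac{Lm(m+\ell)}{\xi^2}\right),$$
which gives the stated bound.

For $N_g$, apply the second choice of Step 2 to all cells. The greedy answer then loses at most $2\xi\le\varepsilon$. ∎

## E. Proof of Theorem 2.2 and Its Corollaries

### E.1 Proof of Theorem 2.2

We first prove a bound for any admissible $r,L,B$. Let $T$ be as in Lemma 3.3, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$. We claim that every efficient $(\varepsilon,\delta)$-PAC strategy satisfies, for all large $k$,
$$\sup_{\mu\in\mathcal M}\mathbb E_\mu[\tau]>T/8=\Omega(Bm^2).\tag{8}$$
Turn the strategy into an efficient sampling rule that keeps pulling $\hat z$ after stopping. If (8) fails, then by Markov's inequality the strategy stops by time $T/2$ with an $\varepsilon$-optimal answer, with probability at least $5/8$ for every $\mu\in\mathcal M$. In that case, at least $T/2$ of the first $T$ pulls are $\varepsilon_0$-optimal. For large $k$, this contradicts Lemma 3.3.

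Now choose $r\ge\max\{2,1/\eta\}$, $L=\lceil2/\varepsilon\rceil$ and $B=m$. Then $d=Lm^2=\Theta(m^2)$ and $k\le d^\eta$. Part (a) is Lemma 3.1. Parts (b) and (d) follow from Lemma 4.1. Part (c) is (8). ∎

### E.2 Proof of Corollary 2.3

Take $L=\lceil4/\varepsilon\rceil$ and $B=\lceil m^{(2-\beta)/(\beta-1)}\rceil$. The body of Section 3.1 has dimension $d_0=BLm$, and $m=\Theta(d_0^{\beta-1})$. Choose $r$ large enough that $k\le d_0^{\alpha-1}$. Since $2\beta-2\le\alpha$, Lemma 4.1 at accuracy $\varepsilon/2$ gives an unrestricted strategy with $O(d_0^\alpha)$ pulls and an efficient one with $O(d_0^\beta)$ pulls. By (8), efficient strategies need $\Omega(d_0^\beta)$ pulls at accuracy $\varepsilon$.

Next consider the unit ball in dimension $p=\lceil d_0^{\alpha/2}\rceil$. Sampling each coordinate equally gives a static greedy strategy with $O(p^2)$ pulls. For a matching lower bound, use the notation of Appendix B in the original coordinates. We have $D^2\le4p$ and $\operatorname{tr}V\le1$. Cauchy–Schwarz in an eigenbasis of $V$ gives
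$$\omega=\mathbb E\|V^{-1/2}g\|\ge\mathbb E\sum_i|g_i|=p\sqrt{2/\pi}.$$
Thus (3) applies for large $p$, and every strategy needs $\Omega(p^2)=\Omega(d_0^\alpha)$ pulls.

Let $\mathcal K=\mathcal Z$ be the union of the body and the ball, placed in orthogonal coordinates. It is tractable and has dimension $\Theta(d_0)$.

For the upper bounds, solve each part at accuracy $\varepsilon/2$ and confidence $\delta/3$. Then estimate the means of the two candidates within $\varepsilon/4$, at confidence $\delta/3$, and return the better one.

For the lower bounds, let $\mu$ vanish on one part. An arm or answer in that part is then equivalent to $0$, which belongs to the other part. The lower bounds for both parts therefore apply to the union. ∎

### E.3 Proof of Corollary 2.4

Take $r=100$, $B=m$, $L=\lceil m^{1/6}\rceil$ and $T=\lfloor Bn^2/400\rfloor=\Theta(m^3)$. By Lemma 3.3, every efficient sampling rule has regret at least $(3/4-o(1))\varepsilon_0T$ under the planted prior.

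For the upper bound, run Algorithm 1 with $\varepsilon=2/L$ and $\delta=1/T$, then pull its recommendation until time $T$. Each pull costs at most $2$. By Lemma 4.1, the regret for every $\mu\in\mathcal M$ is
$$O\big(L^5m^2k+T/L\big)=O\big(m^{17/6+1/100}\big)=O(T^{0.95}).$$
∎
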